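# The Fine-Grained Complexity of Team Zero-Sum Games: A Tight Lower Bound at Every Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

In a team zero-sum game, two groups of independently randomizing players push one payoff in opposite directions. Anagnostides, Panageas, Sandholm, and Yan proved that finding an $\epsilon$-approximate Nash equilibrium is PPAD-complete for 2 vs. 2 polymatrix games and some inverse polynomial $\epsilon$. With $N$ actions per player, exhaustive search over sparse strategies takes time $2^{O((\log N/\epsilon)^2)}$.

We show that this search is essentially optimal at every precision. Under the Exponential Time Hypothesis for PPAD, these games require time $2^{(\log N/\epsilon)^{2-o(1)}}$ for all $\epsilon$ between $N^{-1/2}$ and an absolute constant. The reduction is unconditional and contains the earlier hardness theorem as a special case. Assuming PCP for PPAD, we also prove PPAD-completeness at constant precision for bounded-degree polymatrix team games with two actions per player.

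The main step is a hard variational inequality of nearly linear size whose operator is a combination of only seven gradients. Such an operator can be simulated by a min-max problem without the quadratic blowup of earlier reductions.

## 1 Introduction

Linear programming solves zero-sum games between two players. It stops applying once each side is a team whose members randomize independently. Building on Bernasconi and Castiglioni [BC26], Anagnostides, Panageas, Sandholm, and Yan [APSY26] proved that approximate Nash equilibria are PPAD-hard to find even in polymatrix games with two players per team. Bernasconi, Castiglioni, Celli, and Hollender [BCCH26] obtained this independently.

Both results concern a small inverse polynomial precision. They do not determine how the running time depends on the precision, and [APSY26] ask whether a polynomial-time approximation scheme exists. The benchmark is the algorithm of Lipton, Markakis, and Mehta [LMM03], which takes time $N^{O(\log N/\epsilon^2)}=2^{O((\log N/\epsilon)^2)}$. For general-sum games it is conditionally optimal, by Rubinstein [Rub16] for constant $\epsilon$ and by Golowich [Gol26] for vanishing $\epsilon$. We show that the team structure allows no improvement in the exponent 2 anywhere in this range.

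### 1.1 Our results

| Polymatrix teams | Precision | Complexity | Reference |
|---|---|---|---|
| 2 vs. 2 | some $1/\mathrm{poly}$ | PPAD-complete | [APSY26, BCCH26] |
| 2 vs. 2 | any $\epsilon$ | time $2^{O((\log N/\epsilon)^2)}$ suffices | [LMM03] |
| 2 vs. 2 | $N^{-1/2}\le\epsilon\le\epsilon_0$ | time $2^{(\log N/\epsilon)^{2-o(1)}}$ needed, given ETH for PPAD | **Theorem 1.1** |
| many players, bounded degree | some $1/\mathrm{poly}$ | PPAD-complete | [BCCH26] |
| many players, bounded degree | constant | PPAD-complete, given PCP for PPAD | **Theorem 1.2** |

Call $\epsilon(N)$ *admissible* if it is nonincreasing, computable in time $\mathrm{poly}(N)$, and satisfies $\epsilon(2N)\ge\epsilon(N)/2$.

**Theorem 1.1.** *Assume ETH for PPAD. There is a constant $\epsilon_0>0$ with the following property. Let $\gamma>0$, and let $\epsilon(N)$ be admissible with $N^{-1/2}\le\epsilon(N)\le\epsilon_0$ for large $N$. Then no algorithm finds an $\epsilon$-approximate Nash equilibrium of every 2 vs. 2 polymatrix team zero-sum game with $N$ actions per player in time*
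$$2^{O((\log N/\epsilon)^{2-\gamma})}.$$
*For $\epsilon=\epsilon_0$, time $N^{\log N/(\log\log N)^{O(1)}}$ is necessary.*

The lower end of the range is best possible. At $\epsilon=N^{-1/2}$ the bound is $2^{N^{1-o(1)}}$, and support enumeration finds an exact equilibrium in time $2^{O(N)}$. At that end our reduction runs in polynomial time, so it recovers the main theorem of [APSY26]. The upper end answers their question about approximation schemes.

With many players we obtain PPAD-hardness at constant precision.

**Theorem 1.2.** *Assume PCP for PPAD. For some constants $\epsilon>0$ and $\Delta$, finding an $\epsilon$-approximate Nash equilibrium is PPAD-complete in polymatrix team zero-sum games where each player has two actions and at most $\Delta$ neighbors.*

A proof of PCP for PPAD has been announced in [OAI26]. Theorem 1.1 does not use it.

**Implications for min-max optimization.** Theorem 1.2 can be read as a statement about multilinear quadratics on the hypercube, with bounded coefficients and boundedly many monomials per variable. It is PPAD-hard to satisfy the first-order min-max conditions up to a constant error in each coordinate.

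### 1.2 Technical approach

In a team game, a variable that reads another variable also pushes back on it. The gadget of [BC26] neutralizes this feedback for one scalar signal, at the price of embedding copies of a whole hard instance. Earlier reductions use one gadget per gate, so their size is at least quadratic. A tight bound requires nearly linear size.

**Seven gradients.** We encode the End-of-Line graph by an error-correcting code (Section 3). We then build a hard operator $F=\sum_{j=1}^7a_j\nabla b_j$ (Section 4). This form is available because a decoder is locally constant near codewords and therefore causes no feedback. Only the seven scalars $a_j$ need gadgets.

**Reducing to one layer.** The resulting objective is computed by a network of constant depth. Quadratic penalties turn it into an average of local terms (Section 5). Doing this twice, with a shallow decoder inserted in between, gives the small local terms needed when $\epsilon$ is small.

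**Reducing to four players.** Convex duality turns the local terms into a bipartite polymatrix game. We compress that game into four players by adapting Golowich's Hadamard construction to teams (Section 6).

### 1.3 Further related work

Our path embedding follows Hirsch, Papadimitriou, and Vavasis [HPV89]. Combining it with codes and a local version of End-of-Line is due to [Rub16]. Computing on polynomial encodings one axis at a time goes back to fault-tolerant computation [Spi96].

Lemma 4.2 repackages the guessed regularizers and the harmonic-sum estimate of [BC26]. Fearnley, Goldberg, Hollender, and Savani [FGHS24] used the fact that penalties perform backpropagation. Lemma 6.1 is a multivariate dual form of the tangent gadget of [APSY26]. The asymmetric blocks, Hadamard vectors, and accompanying tests in Lemma 6.3 come from [Gol26], which extends [Alt94, BPR16]. That paper treats general-sum bimatrix games and assumes both ETH and PCP for PPAD.

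## 2 Preliminaries

**Team zero-sum games.** One team maximizes a payoff $U$ and the other minimizes it. The game is *polymatrix* if $U$ is a sum of terms, one for each pair of players. In our theorems these terms take values in $[-1,1]$. A player's *regret* is its largest gain from a unilateral deviation. In an $\epsilon$-approximate Nash equilibrium, every regret is at most $\epsilon$. The *total regret* is the sum over all players.

**End-of-Line.** The input consists of Boolean circuits $S,P$ of total size $n$ with $P(0)=0\ne S(0)$. A solution is an $x$ with $P(S(x))\ne x$ or $S(P(x))\ne x\ne0$. *ETH for PPAD* asserts that this problem requires time $2^{n/\log^{O(1)}n}$ [BPR16]. We assume throughout that $n$ is large.

**Notation.** On $\mathbb R^D$ we use the normalized inner product $\langle x,y\rangle=\frac1D\sum_ix_iy_i$ and its norm $\|\cdot\|$. For tuples of vectors and scalars, we add the inner products of the components. Gradients refer to this inner product. We write $\chi_{a,b}$ for a fixed piecewise polynomial $C^2$ step, rescaled to equal 1 on $(-\infty,a]$ and 0 on $[b,\infty)$, and strictly decreasing in between.

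**Min-max optimization.** For an operator $F$ on a box $X$, let
$$\operatorname{gap}_F(u)=\max_{u'\in X}\langle F(u),u-u'\rangle.$$
For an objective $f$ on a box, with minimizing variables $x$ and maximizing variables $y$, the *gap* is that of the operator $(\nabla_xf,-\nabla_yf)$. It is a sum of nonnegative contributions, one per coordinate, so we can speak of the gap of any subset of the variables. Replacing a scalar variable by the mean of many variables with the same range preserves the gap.

**Networks.** A map $\psi:[-1,1]^D\to[-\frac12,\frac12]^D$ with Jacobian $J$ is *$\Lambda$-regular* if the absolute row and column sums of $J$ are at most $\Lambda$, and
$$\|(J(x)-J(x'))^{\top}p\|\le\Lambda\|p\|_\infty\|x-x'\|\quad\text{for all }x,x',p.$$
It has *block size* $q$ if it acts separately on disjoint blocks of at most $q$ coordinates. Regularity can be checked block by block. By the chain rule, a composition of two regular maps is regular with a polynomial loss in $\Lambda$.

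**Definition 2.1.** A *network* of width $D$, depth $T$, block size $q$, and integer scale $\Lambda\ge2$ is a composition of $T$ layers $x\mapsto\psi(Ax)$. Each $\psi$ is $\Lambda$-regular with block size $q$. Each matrix $A$ has at most $\Lambda$ nonzero entries per row and column, and absolute row sums at most $1/2$. Every input coordinate belongs to one of the two teams. The network's *objective* is the mean of its outputs.

We describe networks by listing sparse linear maps and block maps whose coefficients and values are polynomial in $\Lambda$. To meet the definition, divide all stored values by a common bound, pad with unused coordinates, and clip smoothly outside the range of values that occur. This changes the scale, and rescales the objective, by polynomial factors.

## 3 Computing on encoded states

### 3.1 A local version of End-of-Line

A *vector program* is a straight-line program of absolutely bounded length on vectors in $\mathbb F^\ell$, where $\mathbb F$ is a field. Each step does one of the following:

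- load a fixed 0/1 vector;
- apply a fixed permutation of the coordinates;
- compute $1-ab$ coordinatewise;
- compute $\operatorname{any}(a)$, which is all ones if $a\ne0$ and zero otherwise.

**Lemma 3.1.** *End-of-Line reduces to finding an end of a directed graph on a set $V\subseteq\{0,1\}^\ell$, with $\ell=O(n)$ and in- and out-degrees at most one. The vertex $0$ has a successor and no predecessor. An end is any other vertex lacking a successor or a predecessor. Vector programs compute membership in $V$, the successor $v^+$, and the predecessor $v^-$, where a missing neighbor is taken to be $v$.*

*Proof.* Make the fan-in and fan-out bounded. Let $C_+$ compute $S(x)$ and then $P(S(x))$. Let $C_-$ compute $P(x)$ and then $S(P(x))$. Each has $n'=O(n)$ gates.

A state $(\pm,x,t)$ stores its sign, the string $x$, the counter $1^t0^{n'-t}$, and the first $t$ gate values of $C_\pm(x)$ followed by zeros. Exclude the states $(-,0,t)$, and let $(+,0,0)$ be the zero string. The edges are
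$$(-,x,n')\to\dots\to(-,x,0)\to(+,x,0)\to\dots\to(+,x,n'),$$
together with $(+,x,n')\to(-,S(x),n')$ whenever $P(S(x))=x$. In that case $S(x)\ne0$. The ends correspond exactly to solutions.

Consider a Boolean map in which each output depends on $O(1)$ inputs and each input affects $O(1)$ outputs. It is computed by a vector program: split its dependency graph into $O(1)$ matchings, align the inputs by permutations, and evaluate truth tables stored in fixed vectors.

Every transition above, and its inverse, is such a map. In particular, the last transition reads off $S(x)$ and swaps the two halves of the list of gate values. The operation $\operatorname{any}$ broadcasts the bits that select the transition. Membership in $V$ consists of local checks combined by $\operatorname{any}$, including the check $a(1-a)=0$. ∎

### 3.2 Encoding and lookups

Fix integers $m\ge4$ and $m'\ge1$. Pad so that $\ell=h^{mm'}=O(n)$. Choose a prime $p\in[4mm'h,8mm'h]$, and let $\mathbb F=\mathbb F_p$ and $H=\{0,\dots,h-1\}$.

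We view $\mathbb F^{mm'}$ as having $m$ *axes*, each a copy of $\mathbb F^{m'}$. A *fiber* varies one axis and fixes the others. A *plane* varies two axes.

Greedily choose a code $e:\mathbb F\to\{0,1\}^d$ with $d=\Theta(\log p)$, $e(0)=0$, and relative distance at least $1/4$. The *table* of a polynomial lists its values, each encoded by $e$ in a *cell* of $d$ coordinates. A full table has length $D_0=p^{mm'}d=O(n\log n)$. For $a:H^{mm'}\to\mathbb F$, let $\hat a$ be its extension of individual degree below $h$, and let $E(a)$ be the table of $\hat a$. Note that $E(0)=0$.

Call a polynomial *low-degree* if its individual degrees are below $2h$. Its total degree is then below $p/2$. So tables of distinct low-degree polynomials differ in at least $1/8$ of their bits, and their distance in norm exceeds $1/3$. The same holds on fibers and planes.

Fix a parameter $\lambda\ge100$, which will be either $100$ or $p$. A quantity is *moderate* if it is at most $\lambda^{C}$, where **$C$ depends on $m$ but not on $m'$**.

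Let $\mathcal C$ consist of the tables of a linear space of low-degree polynomials on a fiber or plane, or of pairs of such tables. Let $g$ map $\mathcal C$ to bit strings of the same length. The *lookup* of radius $r\le1/\lambda$ is
$$x\longmapsto\sum_{c\in\mathcal C}\chi_{r/2,r}(\|x-c\|)\,g(c).\tag{1}$$
The summands have disjoint supports. Write the scalar factor as $\tilde\chi(\|x-c\|^2)$. Near $c$, the transposed Jacobian sends a vector $y$ to
$$2\tilde\chi'(\|x-c\|^2)\,\langle g(c),y\rangle\,(x-c).$$
Hence a lookup is $\mathrm{poly}(1/r)$-regular, whatever its length. In all our lookups, $g$ is $\mathbb F$-linear, constant, or $(a,b)\mapsto1-ab$.

A network is *good* if its depth is bounded in terms of $m$, its scale is moderate, its width is $D_0$ times a moderate factor, and every block map is one of the following:

- a lookup with moderate $1/r$;
- averaging over a fiber;
- a $C^2$ function of an absolutely bounded number of coordinates, with moderate derivatives.

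Its block size is at most $q=2p^{2m'}d$. We store scalars as constant tables. Averaging along all $m$ axes computes the mean of a table, so good networks compute inner products.

**Lemma 3.2.** *For each vector program $\Pi$, some good network maps $E(a)$ to $E(\Pi(a))$ for all $a\in\mathbb F^\ell$.*

*Proof.* We first show how to reduce degrees. Given the table of a low-degree polynomial, replace its restriction to each fiber of one axis by the polynomial of individual degree below $h$ that agrees with it on $H^{m'}$. This is a layer of lookups. It applies the same linear map to every fiber, so it does not raise the other degrees. After $m$ such layers we have the encoding of the polynomial's values on $H^{mm'}$.

For $1-ab$, compute $1-\hat a\hat b$ by lookups and reduce the degree. For $\operatorname{any}(a)$, the mean of $E(a)$ is either zero or at least $1/8$. Apply a step to this mean and multiply by the fixed table $E(\mathbf 1)$.

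By Beneš routing [Ben65], every permutation of $(H^{m'})^m$ is an efficiently computable product of $2m-1$ permutations that each change one axis. Suppose $\pi$ changes only axis $i$. For $t\in H^{m'}$, let $I_t$ be the indicator of $\{y:\pi(y)_i=t\}$. The polynomial
$$\sum_t\hat I_t(y)\,\hat a(y_1,\dots,y_{i-1},t,y_{i+1},\dots,y_m)$$
is low-degree and extends $a\circ\pi$. On each fiber of axis $i$, it is a linear function of $\hat a$ on that fiber. Compute it by lookups and reduce the degree. ∎

### 3.3 Decoding and testing

We use Viderman's robustness theorem for the hyperplane test [Vid15], applied $m-2$ times. It gives a constant $C_m$ with the following property. For every linear code $\mathcal D$ of relative distance at least $1/2$, the relative distance of a word from $\mathcal D^{\otimes m}$ is at most $C_m$ times the average relative distance of its restrictions to planes from $\mathcal D^{\otimes2}$. The polynomials $\hat a$ form such a tensor power.

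**Lemma 3.3.** *There are $\delta\le10^{-3}$ with $1/\delta$ moderate, and good networks $\operatorname{dec}$ and $\operatorname{test}$, such that for every $w\in[0,1]^{D_0}$:*

1. *if $w$ is within $3\delta$ of some $E(a)$, then $\operatorname{test}(w)=1$;*
2. *if $\operatorname{test}(w)\ne0$, then $w$ is within $1/8$ of some $E(a)$, and $\operatorname{dec}$ equals $E(a)$ on a neighborhood of $w$.*

*Proof.* The decoder applies identity lookups of radius $1/\lambda$ along axes $1,\dots,m$ in turn. Suppose $\|w-E(a)\|\le\delta_1:=(4\lambda)^{-m}$. After round $i$, all entries lie in $[0,1]$. By induction and Markov's inequality, errors occur only at points whose last $m-i$ axes lie in a set of density at most $(4\lambda^2)^i\delta_1^2$. For $i=m$ this bound is below one, so no errors remain.

For the test, let $\delta_2=\delta_1/(2+8\sqrt{C_m})$. On every plane, apply the lookup of radius $\delta_2$ for the plane code with constant output 1. Let $t(w)$ be the average output, and put
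$$\operatorname{test}(w)=\chi_{\delta_2^2,\,2\delta_2^2}(1-t(w)),\qquad\delta=\delta_2^2/6.$$
If $w$ is within $3\delta$ of a codeword, at most a $\delta_2^2$ fraction of the planes are farther than $\delta_2/2$ from it. This proves item 1.

If the test is nonzero, the mean squared distance of the planes from the plane code is at most $3\delta_2^2$. Round every cell of $w$ to the nearest encoded symbol. This moves $w$ by at most $\sqrt3\,\delta_2$. A cell that does not round to a given symbol is at distance at least $1/4$ from that symbol's encoding. So the rounded planes have average relative Hamming distance at most $48\delta_2^2$ from the plane code. By Viderman's theorem, $w$ is within $\sqrt3(1+4\sqrt{C_m})\delta_2<\delta_1$ of a codeword. This proves item 2. ∎

## 4 Min-max optimization with a smooth objective

### 4.1 A hard operator with seven gradients

A point $u=(z,w)$ consists of a *clock* $z=(z_1,z_2)\in[-2,2]^2$ and two tables $w=(w^0,w^1)$ with entries in $[0,1]$. These points form a box $X$ of diameter less than 6. Let $|z|$ and $\theta$ be the polar coordinates of the clock. Define
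$$\hat z=(\cos\theta,\sin\theta),\qquad\hat z^\perp=(-\sin\theta,\cos\theta),$$
$$\mu=\chi_{-1/2,1/2}(-\sin\theta),\qquad\omega_1=\chi_{-1/2,1/2}(\cos\theta),\qquad\omega_0=1-\omega_1.$$
One turn of the clock will traverse one edge of the graph. For $v\in V$, set
$$\Gamma_{0,v}=\big(E(v),\ \mu E(v)+(1-\mu)E(v^-)\big),\qquad\Gamma_{1,v}=\big(\mu E(v)+(1-\mu)E(v^+),\ E(v)\big),$$
$$r_{i,v}=\big((|z|-1)^2+\|w-\Gamma_{i,v}\|^2\big)^{1/2},\qquad\beta_{i,v}=\omega_i\,\chi_{2\delta,3\delta}(r_{i,v}).$$

The path starts at angle $\theta_0=\pi/4$. Accordingly, we multiply $\beta_{0,0}$ by the *starting factor* $\chi_{\delta,2\delta}(\theta_0-\theta)$, with $\theta$ taken in $(-2\pi/3,2\pi/3)$. For each $i$, at most one $\beta_{i,v}$ is nonzero. Hence $\beta:=\sum_{i,v}\beta_{i,v}\le1$.

Let $z^*=(\cos\theta_0,\sin\theta_0)$, $\kappa=\chi_{\delta,2\delta}(\|w\|)$, and $\sigma=2\chi_{\delta,2\delta}-1$. Define $G:X\to X$ by
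$$G=(1-\beta)\,G_*+\sum_{i,v}\beta_{i,v}\big(\hat z+\sigma(r_{i,v})\hat z^\perp,\ \Gamma_{i,v}\big),\qquad G_*=\big(z+\kappa(z^*-z),\ 0\big).$$
Finally, put $F(u)=u-G(u)$ and $\rho=(\delta/200)^2$.

**Lemma 4.1.**

1. *If $\operatorname{gap}_F(u)\le\rho$, then $w^0$ or $w^1$ is within $3\delta$ of the encoding of an end.*
2. *We have $F=\sum_{j=1}^7a_j\nabla b_j$ for scalar functions $a_j,b_j$ with $|a_j|\le1$. Good networks compute $F$ and all $a_j,b_j$.*

*Proof.* For item 1, the choice $u'=G(u)$ gives $\|G(u)-u\|\le\delta/200$. Suppose neither table is within $3\delta$ of an end.

If $\beta\le\delta/100$, then $\|G_*(u)-u\|<\delta/10$. Hence $\|w\|<\delta/10$, $\kappa=1$, and $|z-z^*|<\delta/10$. But then $\beta_{0,0}=1$, a contradiction. So $\beta>\delta/100$. Fix $(i,v)$ with $\beta_{i,v}>0$, and write $\Gamma=\Gamma_{i,v}$ and $r=r_{i,v}$.

If both $\omega_0$ and $\omega_1$ are positive, then $\mu\in\{0,1\}$. For $\mu=1$ we have $\Gamma_{0,v}=\Gamma_{1,v}$, and the starting factor is 1. For $\mu=0$ we have $\beta_{0,0}=0$, and $\Gamma_{0,y'}=\Gamma_{1,y}$ for each edge $y\to y'$. Since $v$ is not an end, the edge needed for this identity exists. Thus all nonzero terms share the same $\Gamma$ and $r$. Moreover, $\beta=\chi_{2\delta,3\delta}(r)$, times the starting factor if $(i,v)=(0,0)$.

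The component of $G(u)-u$ along $\hat z^\perp$ is therefore
$$\beta\sigma(r)-(1-\beta)\kappa\sin(\theta-\theta_0).\tag{2}$$
In each of three cases we show that (2) has absolute value at least $\beta$, which is a contradiction.

- *Suppose $(i,v)=(0,0)$ and $\theta\le\theta_0$.* Here $\theta>\theta_0-2\delta$ and $\Gamma=0$, so $\|w\|\le\delta/200$ and $\kappa=1$. The component along $\hat z$ is $\beta+(1-\beta)\cos(\theta-\theta_0)-|z|$, which gives $\big||z|-1\big|\le\delta/200+2\delta^2$. Hence $r<\delta$, and (2) is at least $\beta$.
- *Otherwise, suppose $r\le2\delta$.* Then $\beta=1$. The radial and table components of $G(u)-u$ together have norm $r$. So $r\le\delta/200$, and (2) equals 1.
- *Otherwise $r>2\delta$, so $\sigma(r)=-1$.* If $\kappa=0$, then (2) equals $-\beta$. If $\kappa>0$, then $\|\Gamma\|<5\delta$, which forces $v=0$. For $i=0$ we have $\theta\in(\theta_0,2\pi/3)$. For $i=1$ we must have $\mu>0$, because $0^+\ne0$, and so $\theta\in(\pi/3,7\pi/6)$. Either way $\sin(\theta-\theta_0)\ge0$, and (2) is at most $-\beta$.

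For item 2, apply Lemma 3.2 to $\operatorname{dec}(w^i)$. This gives $E(v)$, $E(v^\pm)$, and the indicators of $v\in V$ and $v=0$. Evaluate the formula for $\beta_{i,v}$, and multiply by the indicator of $V$ and by $\operatorname{test}(w^i)$. By Lemma 3.3, the result is exactly $\beta_i:=\sum_v\beta_{i,v}$. Functions of $\theta$ can be cut off smoothly near $z=0$, where $\beta_i$ vanishes. So a good network computes $F$.

The table component of $F$ is
$$w-\sum_{i=0}^1\beta_i\big(\mu\,c_i(w)+(1-\mu)\,c_i'(w)\big),$$
where $c_i,c_i'$ are the computed pairs of codewords. Near any point with $\beta_i\ne0$, they are constant. Hence $\beta_ic_i=\beta_i\nabla\langle c_i(w),w\rangle$ everywhere, and likewise for $c_i'$. This accounts for four gradients. The other three are those of $\frac12\|w\|^2$, $z_1$, and $z_2$. All coefficients lie in $[-4,4]$, so we divide them by 4 and multiply the $b_j$ by 4. ∎

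### 4.2 One-way links

The next gadget lets a signal $a$ move a variable $s$ while feeling almost no reaction. It works unless its private variables solve the hard instance.

**Lemma 4.2.** *Let $F$ be a $C^1$ operator on a box $X$. Let $L\ge1$ bound $\|F\|$, its Lipschitz constant, and the diameter of $X$. For $\rho,\eta\in(0,1)$ there are $R$ and $1/\epsilon_1$, both polynomial in $L/(\rho\eta)$, and a function $\Psi(s,a)$ of $s\in[-1,1]$ and $a\in\mathbb R$. It has $4R+2$ pairs of private variables $(x_r,y_r)\in X^2$, with $x_r$ minimizing and $y_r$ maximizing. Suppose the private variables have gap at most $\epsilon_1$, and $\operatorname{gap}_F(x_r)>\rho$ for all $r$. Then*
$$|\partial_a\Psi|\le\eta,\qquad a\ge\eta\Rightarrow\partial_s\Psi\ge1/\eta,\qquad a\le-\eta\Rightarrow\partial_s\Psi\le-1/\eta.$$

*Proof.* Put $\alpha=\rho/(8L^2)$, $K=4L^2/(\alpha\rho^2\eta)$, and $M_r=\alpha(Rs-r)$. Define
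$$W(s)=\frac KR\sum_{r=-R}^Rh_r,\qquad h_r=\langle F(x_r),x_r-y_r\rangle+M_r\|x_r-y_r\|^2.$$
Write $d_r=\|x_r-y_r\|$. Suppose first that each pair has gap at most $\epsilon'=\rho/(4R)$ in its own $h_r$.

*The value of $W$ is small.* Move $x_r$ to $y_r$ if $M_r>0$, and move $y_r$ to $x_r$ if $M_r<0$. Either deviation gives $2|M_r|d_r^2\le2L^2d_r+\epsilon'$. Since $|M_r|\le R$, it follows that $d_r\le2L^2/|M_r|$ and $|h_r|\le6L^4/|M_r|$. At most two indices have $|M_r|<\alpha$, and these satisfy $|h_r|\le2L^2$. Summing the harmonic series gives
$$|W|=O\big(KL^4\log R/(\alpha R)\big).\tag{3}$$

*Its derivative is large.* Some $r$ has $|M_r|\le\alpha$. The condition for $y_r$ gives $\langle F(x_r),y_r-y'\rangle\le\epsilon'+2\alpha L^2\le\rho/2$ for all $y'\in X$. Thus $\rho<\operatorname{gap}_F(x_r)\le Ld_r+\rho/2$, and
$$\partial_sW=K\alpha\sum_rd_r^2\ge1/\eta.\tag{4}$$

Let $\varphi=1-\chi_{0,\eta}$, and let $\tilde W$ be a copy of $W$ with fresh private variables. Set
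$$\Psi(s,a)=\varphi(a)^2\,W(s)+\varphi(-a)^2\,\tilde W(-s).$$
Choose $R$ so that (3) is at most $\eta/(2\max|\varphi'|)$. Let $W_{\max}\ge1$ be a polynomial bound on $|W|$ over its whole domain. Put $\tau=\eta/(2W_{\max}\max|\varphi'|)$ and $\epsilon_1=\epsilon'\tau^2K/R$.

By symmetry, assume $a\ge0$. If $\varphi(a)\le\tau$, then $a<\eta$, and $|\partial_a\Psi|\le\eta$ by the choice of $\tau$. Otherwise every $h_r$ has weight at least $\tau^2K/R$ in $\Psi$. Then (3) and (4) apply and give the conclusions. ∎

### 4.3 The objective

**Theorem 4.3.** *There are a good network and an $\epsilon$, with $1/\epsilon$ moderate, such that every point of gap at most $\epsilon$ for its objective yields an End-of-Line solution.*

*Proof.* Let $L\ge6$ be a moderate bound on the values and Lipschitz constants of $F$ and the $a_j,b_j$. Apply Lemma 4.2 with $\eta=\rho/(28L^2)$. With minimizing variables $u\in X$ and $s_1,\dots,s_7\in[-1,1]$, define
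$$f=\sum_{j=1}^7\Big(s_jb_j(u)+\Psi\big(s_j,\ s_j-a_j(u)\big)\Big).$$
Each $\Psi$ has its own private variables. Represent every scalar variable as the mean of a table. A good network then computes $f$, by evaluating all copies of $F$ in parallel.

Consider a point of gap less than $\min(\epsilon_1,\eta)$. If some private $x_r$ has $\operatorname{gap}_F(x_r)\le\rho$, then Lemma 4.1 finishes the proof. Otherwise Lemma 4.2 applies to all seven links.

If $s_j-a_j(u)\ge\eta$, then $\partial_{s_j}f\ge1/\eta-L-\eta\ge1$. Lowering $s_j$ to $a_j(u)$ would gain at least $\eta$ to first order, which is impossible. The opposite sign is symmetric, so $|s_j-a_j(u)|<\eta$. Therefore
$$\nabla_uf=\sum_j\big(s_j\nabla b_j-\partial_a\Psi\cdot\nabla a_j\big)$$
is within $14L\eta$ of $F(u)$. It follows that $\operatorname{gap}_F(u)\le\eta+14L^2\eta\le\rho$, and Lemma 4.1 applies to $u$. ∎

## 5 Reducing to a single layer

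### 5.1 Removing depth

**Lemma 5.1.** *Let $f$ be the objective of a network with parameters $D,T,q,\Lambda$, and let $\eta\in(0,1)$. There is a depth-one network of width $2TD$ and block size $2q$ whose points of gap at most $\epsilon$ give points of gap at most $\eta$ for $f$. Its scale and $1/\epsilon$ are $(\Lambda^T/\eta)^{O(1)}$.*

*Proof.* Let the layers be $g_1,\dots,g_T$, with Jacobians $J_t$. Each layer is $\Lambda^2$-regular. Introduce minimizing variables $w_1,\dots,w_T\in[-1,1]^D$, put $w_0=x$, and define
$$\tilde f=\langle\mathbf 1,w_T\rangle+\frac K2\sum_{t=1}^T\|g_t(w_{t-1})-w_t\|^2.\tag{5}$$
Pair each block of $g_t$ with the matching coordinates of $w_t$. This makes $\tilde f$ a depth-one objective, up to a factor $O(KT)$.

Put $p_t=K(g_t(w_{t-1})-w_t)$, $o_T=\mathbf 1$, and $o_{t-1}=J_t(w_{t-1})^\top p_t$. The gradient of $\tilde f$ is $o_t-p_t$ in $w_t$ and $o_0$ in $x$.

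Suppose $\tilde f$ has gap at most $K^{-3}$. For any $\bar p$ with $\|\bar p\|_\infty\le K/2$, the deviation of $w_t$ to $g_t(w_{t-1})-\bar p/K$ is feasible. It gives $\langle o_t-p_t,\bar p-p_t\rangle\le K^{-2}$, and hence
$$\|p_t-\bar p\|\le\|o_t-\bar p\|+1/K.\tag{6}$$
With $\bar p=0$, backward induction gives $\|p_t\|\le\Lambda^{O(T)}$. Forward induction then puts $w_t$ within $\Lambda^{O(T)}/K$ of the true output $w_t^*$ of layer $t$.

Let $p_T^*=\mathbf 1$ and $p_{t-1}^*=J_t(w_{t-1}^*)^\top p_t^*$. Then $p_0^*=\nabla f(x)$ and $\|p_t^*\|_\infty\le\Lambda^{2T}$. By regularity,
$$\|o_{t-1}-p_{t-1}^*\|\le\Lambda^2\|p_t-p_t^*\|+\Lambda^{2T+2}\|w_{t-1}-w_{t-1}^*\|.$$
Combine this with (6) for $\bar p=p_t^*$. Backward induction gives $\|o_0-\nabla f(x)\|\le\Lambda^{O(T)}/K$. A sufficiently large $K=\Lambda^{O(T)}/\eta$ completes the proof. ∎

### 5.2 Removing large blocks

A block of size $q$ will cost $2^{\Omega(q)}$ actions, which is too many when $\epsilon$ is polynomially small in $N$. The parameter $m'$ lets us remove such blocks.

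**Lemma 5.2.** *Let $\lambda=p$. Each of our lookups is computed exactly, on all inputs, by a network of absolutely bounded depth and block size. Its width and scale are $(q/r)^{O(1)}$, with an absolute exponent.*

*Proof.* Threshold circuits of constant depth and size $q^{O(1)}$ compute any function of $O(1)$ field elements, by a table. They also compute sums of at most $q$ elements modulo $p$, by comparing the integer sum with each possible value. So they compute $g$ and membership in $\mathcal C$. Replacing each gate by a linear map followed by a smooth step gives a network. That network agrees with the circuit on Boolean inputs and always has outputs in $[0,1]$.

We first build a decoder $\hat c(x)$. Round the coordinates with the step $1-\chi_{1/4,3/4}$. Every low-degree polynomial $Q$ has total degree below $p-1$, so
$$Q(y)=-\sum_{t\ne0}Q(y+t\xi)$$
for each point $y$ and direction $\xi\ne0$. Compute the encoding of the right side for every $\xi$. Average over $\xi$ and round again.

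Suppose $\|x-c\|\le2r\le2/p$ for some $c\in\mathcal C$. Then only an $O(d/p^2)$ fraction of the cells contain a coordinate with error above $1/4$. For each $y$, only an $O(d/p)\le1/4$ fraction of the directions read such a cell. Hence $\hat c(x)=c$.

Let $\nu$ be the product of $\chi_{0,r/2}\big(\sum_i\hat c_i(1-\hat c_i)\big)$ and the membership circuit applied to the rounding of $\hat c$. Then $\nu=1$ if $\hat c\in\mathcal C$, and $\nu=0$ unless $\hat c$ is within $r$ of $\mathcal C$. Output
$$\nu\cdot\chi_{r/2,r}(\|x-\hat c\|)\cdot g(\hat c),$$
using the network for $g$. This equals (1) within distance $2r$ of $\mathcal C$. Elsewhere both expressions vanish. ∎

**Theorem 5.3.** *End-of-Line reduces to finding a point of gap at most $\eta$ for a depth-one network, with either of the following sets of parameters.*

- **(a)** *The width is $O(n\log n)$, the block size is $\Theta(\sqrt n\log n)$, and the scale and $1/\eta$ are constants.*
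- **(b)** *For any fixed $\tau>0$, the width is at most $n^{1+\tau}$, the block size is an absolute constant, and the scale and $1/\eta$ are at most $n^\tau$.*

*Proof.* For (a), take $m=4$, $m'=1$, and $\lambda=100$. Apply Lemma 5.1 to Theorem 4.3.

For (b), take $\lambda=p$ and again form the objective (5). All losses so far are moderate, and hence at most $p^{C(m)}$. Choose $m'\ge C(m)$, so that they are at most $q=n^{2/m+o(1)}$.

The layers in (5) have separate inputs and can be evaluated in parallel. Replace their lookups using Lemma 5.2, and treat fiber averages as $q$-sparse linear maps. This computes the same function (5) with absolutely bounded depth and block size, width $nq^{O(1)}$, and scale $q^{O(1)}$.

Now apply Lemma 5.1 a second time. Every loss is $q^{O(1)}$ with an exponent independent of $m$. Taking $m$ large proves (b). ∎

## 6 Reducing to a 2 vs. 2 team zero-sum game

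Fix a depth-one objective $f(x)=g(Ax)$, where $g(a)=\langle\mathbf 1,\psi(a)\rangle$, with parameters $D,q,\Lambda$. Define
$$g^-(a)=\tfrac14\|a\|^2,\qquad g^+=\frac{g}{2\Lambda}+g^-.$$
Both functions are convex sums over blocks. Their gradients are 1-Lipschitz and lie in $[-1,1]^D$.

We first build a game with many players, whom we call *agents*. Every coordinate of $x$, and of two new vectors $z^+,z^-\in[-1,1]^D$, is the mean of an agent with actions $\pm1$. For each sign, every block has an agent who chooses that block of a vector $w^\pm$, from a grid of mesh $\xi$ in $[-1,1]$. The payoff is
$$U=\sum_{\sigma\in\{+,-\}}\sigma\Big(\mathbb E\,g^\sigma(w^\sigma)+\langle z^\sigma,Ax-\mathbb E\,w^\sigma\rangle\Big).\tag{7}$$
The agents of $z^+$ and $w^-$ maximize, and those of $z^-$ and $w^+$ minimize. The coordinates of $x$ keep their teams. We call the agents of $x$ and $w^\pm$ *primal*. Every interaction joins a primal agent to a $z$-agent.

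**Lemma 6.1.** *If the total regret in (7) is at most $\xi\le1$, then $x$ has gap $O(\Lambda^2\sqrt\xi)$ for $f$.*

*Proof.* Fix $\sigma$. Let $a=Ax$ and $\Delta=z^\sigma-\nabla g^\sigma(a)$. By convexity, changing $z^\sigma$ to $\nabla g^\sigma(a)$ makes the bracket in (7) at least $g^\sigma(a)$. Changing $w^\sigma$ instead, to the grid point nearest $a+\Delta/4\in[-1,1]^D$, makes it at most $g^\sigma(a)-\frac7{32}\|\Delta\|^2+2\xi$.

The agents within either deviating group do not interact, so their gains add. Thus $\frac7{32}\|\Delta\|^2\le3\xi$. Consequently $\nabla_xU=A^\top(z^+-z^-)$ is within $O(\Lambda\sqrt\xi)$ of $\nabla f(x)/(2\Lambda)$, and the claim follows. ∎

Four players will simulate all the agents. The next lemma uses fines to keep the simulation faithful.

**Lemma 6.2.** *Consider a 2 vs. 2 game with payoff $U$. Suppose each player $j$ has:*

- *a set of legal mixed strategies, and a repair map $\pi_j\mapsto\bar\pi_j$ into this set that fixes legal strategies;*
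- *a violation $\nu_j(\pi_j)\ge0$;*
- *finitely many tests, which are real functions of its action. Their largest expectation is at least $\nu_j(\pi_j)$, and is at most zero when $\pi_j$ is legal.*

*Assume $|U(\pi)-U(\bar\pi)|\le C\sum_j\nu_j(\pi_j)$ for all profiles. Pair each player $j$ with an opponent, who now also chooses a test for $j$. The team of $j$ pays the other team $8C$ times the value of that test. Then the total regret of $\bar\pi$ against legal deviations is at most the total regret in the new game.*

*Proof.* The new payoff is additive in the two parts of each player's action, so each regret splits into two parts. Let $\phi_j$ be the expected fine for $j$. The opponent's regret in choosing the test is at least $8C\nu_j-\phi_j$. A legal deviation by $j$ saves at least $\phi_j$ in fines. Its gain in $U$ at $\pi$ is at least its gain at $\bar\pi$ minus $2C\sum_i\nu_i$. Summing over the four players cancels both the fines and the violations. ∎

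**Lemma 6.3.** *Let $1\le k\le D$ be an integer with $q\le\Lambda k$, and let $\eta\in(0,1)$. There is a 2 vs. 2 polymatrix team zero-sum game with at most $D^k(\Lambda/\eta)^{O(k+q)}$ actions per player whose $\epsilon$-approximate equilibria give points of gap at most $\eta$ for $f$, where*
$$\epsilon=(\eta/\Lambda)^{O(1)}\min\{1,\ k/\sqrt D\}.$$

*Proof.* Choose $\xi=(\eta/\Lambda)^{O(1)}$ small enough for Lemma 6.1, and put $s=4\Lambda^2$.

**Bundles.** The primal agents of one team hold at most $2D$ coordinates. Pack them greedily into $R=\lceil2D/k\rceil$ possibly empty bundles, each holding at most $k+q$ coordinates. Let $I_b$ be the set of $z$-coordinates that interact with bundle $b$. Then $|I_b|\le sk$, and each coordinate lies in at most $s$ of these sets.

For a joint action $\alpha$ of bundle $b$, let $U_{b\alpha}(z)$ be $R$ times its contribution to (7). It has the form
$$U_{b\alpha}(z)=c_{b\alpha}+\sum_{i\in I_b}v_{b\alpha i}z_i,\qquad|c_{b\alpha}|\le s,\quad|v_{b\alpha i}|\le5/k.$$

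**Hadamard vectors.** Let $B$ be the least power of two with $B\ge\lceil R/k\rceil$, so that $B=O(1+D/k^2)$. Expand a vector of $[-1,1]^B$ in the rows of a Hadamard matrix. By Parseval and Cauchy–Schwarz, its coefficients have absolute sum at most $\sqrt B$. So the rows, multiplied by $\pm\sqrt B$, have a convex hull containing $[-1,1]^B$. Concatenating $k$ such vectors and truncating gives a set $Y$ with
$$|Y|\le(2B)^k,\qquad[-1,1]^R\subseteq\operatorname{conv}Y,\qquad\|y\|_\infty\le\sqrt B\ \text{ for }y\in Y.$$

Color the coordinates of $z^\sigma$ greedily with $s^2k$ colors, so that no $I_b$ repeats a color. Split the color classes into $k'\le2s^2k$ pieces of size at most $R$. Let $Z^\sigma$ consist of the vectors that vanish outside one piece and equal, on that piece, $k'$ times a truncated member of $Y$. Averaging over the pieces shows that $[-1,1]^D\subseteq\operatorname{conv}Z^\sigma$. Each $I_b$ meets a piece at most once, so
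$$\frac1k\sum_{i\in I_b}|z_i|\le2s^2\sqrt B\qquad\text{for }z\in Z^\sigma.\tag{8}$$

**The four players.** On each team, one player chooses a pair $(b,\alpha)$ and the other chooses a vector in that team's set $Z^\sigma$. The payoff is the sum of the two selected values $U_{b\alpha}(z^+,z^-)$. This game is polymatrix.

A bundle player's strategy is legal if $b$ is uniform. It is repaired by making $b$ uniform and keeping the conditional distributions of $\alpha$, chosen arbitrarily where undefined. Its violation is $\sum_b|\Pr[b]-1/R|$. Its tests are $y_b-\frac1R\sum_{b'}y_{b'}$ for $y\in Y$.

A vector player's strategy is legal if its mean lies in $[-1,1]^D$. It is repaired by clipping the mean. Its tests are $\frac1k\sum_{i\in I}(t_iz_i-1)$. Here $t_i\in\{\pm1\}$, and $I$ is a possibly empty set of at most $k$ of its coordinates, contained in some $I_b$. Its violation is the largest expected test value.

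On legal profiles the payoff equals (7). The total regret against legal deviations then equals the agents' total regret. Clipping changes each $U_{b\alpha}$ by at most $5s$ times the vector players' violations. After clipping, $|U_{b\alpha}|\le6s$. Hence Lemma 6.2 applies with $C=10s$. By (8), all terms of the resulting payoff are $O(s^3\sqrt B)$.

**Saving actions.** An action now has two parts, and each payoff term involves at most one part of any player's action. Let each player instead name just one part and give only its value. Multiply a term involving $j$ parts by $2^j$ if all of them are named, and drop it otherwise.

Call a strategy legal if it names each part with probability $1/2$. Legal profiles then reproduce the previous game. The violation is the absolute difference of the two probabilities, and the two tests are $\pm(\mathbf 1_{\rm first}-\mathbf 1_{\rm second})$. Repair by reweighting moves a strategy by at most its violation in total variation. So Lemma 6.2 applies again, with $C=O(s^3\sqrt B)$.

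Each player now has at most
$$2\big(R\cdot O(1/\xi)^{k+q}+(2D+1)^k+(k'+1)(2B)^k\big)$$
actions. Normalize the payoffs by dividing by $O(s^3\sqrt B)$. An $\epsilon$-approximate equilibrium gives the agents total regret $O(s^3\sqrt B\,\epsilon)$. For the stated $\epsilon$ this is at most $\xi$, and Lemma 6.1 finishes the proof. ∎

**Theorem 6.4.** *There is $\epsilon_0>0$ such that the following holds for every fixed $\gamma\in(0,1)$ and all large $n$. Suppose*
$$N^{-1/2}\le\epsilon\le\epsilon_0\qquad\text{and}\qquad n\le(\log N/\epsilon)^{2-\gamma}.$$
*Then End-of-Line instances of size $n$ reduce, in time $\mathrm{poly}(N)$, to finding an $\epsilon$-approximate Nash equilibrium of a 2 vs. 2 polymatrix team zero-sum game with $N$ actions per player.*

*Proof.* Apply Lemma 6.3 to the two parts of Theorem 5.3. In part (a), take $k$ equal to the block size. In part (b), take the exponent sufficiently small. This gives two reductions:

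- **(A)** one with $2^{O(\sqrt n\log^2n)}$ actions and constant precision $\epsilon_0$;
- **(B)** for each fixed $\tau>0$ and each $1\le k\le n$, one with at most $n^{(1+\tau)k}$ actions and precision $n^{-\tau}\min\{1,k/\sqrt n\}$.

Both run in time polynomial in these action bounds. In (A), lookups are evaluated by enumeration. All other maps are built from arithmetic, steps, square roots, and the polar angle. We round payoffs to rationals within a small fraction of the precision. Solutions are recovered by running $\operatorname{dec}$ on the candidate points in Theorem 4.3.

Put $\tau=\gamma/8$. The hypothesis gives $\log N\ge\epsilon n^{1/2+2\tau}$. If $\epsilon\ge n^{-\tau}$, then $\log N\ge n^{1/2+\tau}$, so (A) fits within $N$ actions.

Otherwise use (B) with
$$k=\min\Big\{n,\ \Big\lfloor\frac{\log N}{(1+\tau)\log n}\Big\rfloor\Big\}.$$
Since $\epsilon\ge N^{-1/2}$, we have $\sqrt N\log N\ge n^{1/2+2\tau}$, and so $k\ge1$. The precision of (B) is then at least $\min\{n^{-\tau},\ \epsilon n^\tau/(4\log n)\}\ge\epsilon$.

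In either case, duplicate actions until there are exactly $N$. ∎

*Proof of Theorem 1.1.* We may assume $\gamma<1$. Given $n$, take the least power of two $N$ for which $Q=\log N/\epsilon(N)$ satisfies $Q^{2-\gamma/2}\ge n$. By admissibility, $Q^{2-\gamma/2}=O(n)$. Theorem 6.4 and the supposed algorithm would solve End-of-Line in time
$$2^{O(Q)}+2^{O(Q^{2-\gamma})}=2^{n^{1-\Omega(1)}},$$
contradicting ETH for PPAD. The bound at $\epsilon_0$ follows directly from (A). ∎

## 7 Constant precision with many players

We use *PCP for PPAD* in the following form [Rub16, Conjecture 1.10]. There are constants $\epsilon_*,\delta_*>0$ for which it is PPAD-hard, given a two-action polymatrix game of degree three, to find a profile in which all but a $\delta_*$ fraction of the players have regret at most $\epsilon_*$. The generalized-circuit form announced in [OAI26] implies this one, by the reduction in [BPR16, Theorem 2].

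*Proof of Theorem 1.2.* Membership in PPAD is standard. Take such a game with $n$ players and total payoffs in $[0,1]$. Identify mixed actions with numbers $s_i\in[-1,1]$. Let $F_i(s)$ be minus the derivative of player $i$'s payoff in $s_i$. Then $\operatorname{gap}_F$ is the average regret, so it suffices to find a point with $\operatorname{gap}_F\le\rho:=\epsilon_*\delta_*$. The bound $L$ of Lemma 4.2 is an absolute constant.

**One link per player.** Take $\eta=\rho/10$, let $s$ minimize, and set
$$f=\frac1n\sum_i\Psi(s_i,F_i(s)),$$
with separate private variables for each $i$. Consider a point of gap at most $\zeta$ at which no private $x_r$ has $\operatorname{gap}_F\le\rho$. For all but a $4\zeta/\epsilon_1$ fraction of the indices $i$, Lemma 4.2 applies to $i$ and to all its neighbors.

If such an index has $|F_i(s)|\ge\eta$, then $n\,\partial_{s_i}f$ has the sign of $F_i(s)$ and magnitude at least $1/\eta-3\eta\ge|F_i(s)|$. Therefore
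$$\operatorname{gap}_F(s)\le\zeta+2\eta+4\zeta/\epsilon_1,$$
which is at most $\rho$ for a small constant $\zeta$.

**Bounded degree.** Expanding the inner products gives $f=n^{-2}\sum_{i,j}f_{ij}$. Each $f_{ij}$ has $O(1)$ variables and bounded first and second derivatives. Only the variables $s_i$ occur in more than $O(1)$ terms.

We use expander replacement [PY91]. In $f_{ij}$, replace each $s_{i'}$ by a copy $s_{i'j}$. Then add the penalty
$$\Phi=Kn^{-2}\sum_i\sum_{jj'\in\mathcal E}(s_{ij}-s_{ij'})^2,$$
where $\mathcal E$ is a bounded-degree expander on $[n]$.

Consider a point of gap at most 1. A deviation of the copies to any vector that is constant in $j$ changes $\Phi$ by $-2\Phi\le0$ to first order. The rest of the objective has a bounded, $O(1)$-Lipschitz gradient. Hence $\Phi=O(1)$, and by expansion the copies are within $O(K^{-1/2})$ in norm of their averages over $j$. The same deviations show that the gap of $f$ at these averages exceeds the new gap by at most $O(K^{-1/2})$. Take $K$ to be a large constant.

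**Two actions.** This step follows the degree reductions of [APSY26, BCCH26]. Multiply the objective by $n^2$. Approximate the gradient of each local term, to a small constant error, using a Bernstein polynomial of constant degree. By polarization, this polynomial is a sum of constantly many functions $g(t)=ct^j$, where $t$ is a linear form in the term's variables with $|t|\le1$.

Fix a grid $-1=t_0<t_1<\dots$ of mesh $\xi$ in $[-1,1]$, and put $c_i=g'(t_i)-g'(t_{i-1})$. Replace $g(t)$ by
$$g'(-1)\,t+\sum_{i\ge1}c_iz_i(t-t_i).$$
Here $z_i\in[0,1]$ is a new two-action player, who maximizes if $c_i>0$ and minimizes otherwise. Every original variable also becomes a two-action player. The payoff is now a multilinear quadratic with bounded coefficients, and each player has boundedly many neighbors.

At an $\epsilon$-approximate equilibrium,
$$|c_i|\,|t-t_i|\,\big|z_i-\mathbf 1_{t>t_i}\big|\le\epsilon.$$
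So the coefficient of $t$ is within $O(\xi+\epsilon/\xi^2)$ of $g'(t)$. Choose the polynomial approximation, then $\xi$, and then $\epsilon$. This makes the gap of the penalized objective smaller than any prescribed constant. Dividing the payoff by a constant normalizes the game. ∎

## 8 Conclusions and future research

Under ETH for PPAD, the time needed for 2 vs. 2 polymatrix team zero-sum games is $2^{(\log N/\epsilon)^{2\pm o(1)}}$ throughout the range $N^{-1/2}\le\epsilon\le\epsilon_0$. This matches the bound for general-sum bimatrix games.

Our constants are very small, and the best precision attainable in polynomial time remains unknown. We also do not know whether Theorem 1.2 has a proof that avoids PCP for PPAD.
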